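\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{assumption}[lem]{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\begin{document}
\title{The limits of the $l_q$ consistency of the Dantzig Selector for Cox's Proportional Hazards Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dantzig selector for Cox's model is studied under bounded covariates, a fixed sparse parameter and a positive compatibility factor. For a tuning parameter $\gamma\asymp n^{-\alpha}\log p$, its $l_q$ consistency is known when $0<\alpha\le1/2$ and $q\ge1$. For polynomially growing $p$ and solutions with at most $n$ non-zero components, we prove that consistency holds throughout this class if and only if $\alpha\le1/2$ and $q>1/(1+\alpha)$. For independent $\pm1$ noise covariates and censoring at a fixed time, we show that overfitting inflates the estimates of the true effects: if $\gamma\ll\lambda=\sqrt{2\log(p/n)/n}$, they diverge at the exact order $n\log(1+\lambda/(n\gamma))$. In the same design, for $q\ge2$ and almost every true effect, consistency is first lost at $\gamma=\sigma\lambda$, where $\sigma^2$ is the event probability.
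\end{abstract}

\section{Introduction}
In the proportional hazards model of Cox (1972), the maximum partial likelihood estimator is consistent when the number $p$ of covariates is fixed (Andersen and Gill (1982)). When $p\gg n$ and only $S$ coefficients are non-zero, it is usually replaced by the LASSO (Tibshirani (1997), Huang {\it et al}.\ (2013)) or by the Dantzig selector (DS). The DS, due to Cand\`es and Tao (2007), minimizes the $l_1$-norm among the parameters whose score is at most $\gamma$ in every coordinate. It was carried over to Cox's model by Antoniadis {\it et al}.\ (2010).

For fixed $S$, Fujimori and Nishiyama (2016) proved the $l_q$ consistency of the DS under a compatibility condition on a deterministic information matrix, for
\[
q\ge1,\qquad \gamma=K_2\log(1+p)/n^{\alpha},\qquad 0<\alpha\le1/2;
\]
see also Fujimori (2017). Our purpose is to find how far the ranges of $q$ and $\gamma$ can be extended. Put $\lambda=\sqrt{2\log(p/n)/n}$, and let $\sigma^2$ be the probability of an observed event. We assume that $n^\xi\le p\le\exp(n^\zeta)$ for some $\xi>1$ and $\zeta<1$. In our examples, censoring occurs at a fixed time.
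\begin{enumerate}
\item Let the noise covariates be independent random signs. If $\gamma$ is below a small multiple of $\lambda$, the error \emph{on the true support} has the exact order $n\log(1+\lambda/(n\gamma))$. For $\gamma\ge\lambda/n$ this order is $\lambda/\gamma$, and the LASSO obeys it too (Theorem \ref{blow}).
\item In the same design, the DS is $l_2$ consistent if $(1+\e)\sigma\lambda\le\gamma\to0$. For almost every true effect and all small $\e>0$, it is not even $l_\infty$ consistent at $\gamma=(1-\e)\sigma\lambda$ (Theorem \ref{edge}).
\item Let $\lambda\ll\gamma\to0$ and $q<1$. Under the compatibility condition, a DS with at most $n$ non-zero components has $l_q$ error $O_p(n^{1/q-1}\gamma)$. This order is attained in a binary design with $S=3$, where every DS selects order $n$ variables (Theorem \ref{dense}).
\end{enumerate}
For polynomial $p$, these results give the exact region of $(\alpha,q)$ (Corollary \ref{region}). At $\alpha=1/2$ the critical exponent is $q=2/3$.

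Linear regression behaves differently. With isotropic Gaussian covariates and polynomial $p$, Wang {\it et al}.\ (2022) showed that the DS is $l_2$ consistent even at $\gamma=0$. With Gaussian errors and a suitable tuning, Bellec and Zhang (2021) showed that a restricted eigenvalue condition alone keeps the expected size of the LASSO model at $O(S\log p)$. Critical tuning levels for the prediction error of the linear LASSO were found by Bellec (2018).

In Cox's model, inflation by overfitting is known when $p$ is proportional to $n$. See Ye {\it et al}.\ (2022) for the unpenalized estimator, and Massa and Coolen (2024) for a replica analysis of penalized ones. We are not aware of an earlier result of this kind for fixed $S$ and $p\gg n$. Our main tool is an explicit formula for the linear predictor in terms of its martingale residuals. In these coordinates the constraint of the DS is convex.

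Section 2 describes the model and the estimator. Section 3 gives the matrix condition and two designs which satisfy it. The theorems are proved in Section 4.

We write $\|v\|_q=(\sum_j|v_j|^q)^{1/q}$ for $0<q<\infty$, and $\|\cdot\|_\infty$ for the largest absolute entry. For $u,v\in\mathbb R^n$ we put
\[
\ip uv=n^{-1}u^Tv,\qquad |u|_q=n^{-1/q}\|u\|_q .
\]
Functions act on vectors componentwise, and ``w.h.p.'' means with probability tending to one. The positive constants $a$ (small) and $K$ (large) may change from line to line. They do not depend on $n$, $\gamma$ or $\e$, while $K_\e$ may depend on $\e$.

\section{Model set up and estimation procedure}
\subsection{Model set up}
Given a covariate $Z\in\mathbb R^p$, the survival time $T$ has hazard $\alpha_0(t)\exp(Z^T\beta_0)$ and is independent of the censoring time $C\le\tau$. We observe $n$ independent copies of $(X,D,Z)$, where $X=T\wedge C$ and $D=1_{\{T\le C\}}$. For a linear predictor $f\in\mathbb R^n$, the normalized negative log partial likelihood is
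\[
\ell(f)=\frac1n\sum_iD_i\Big\{\log\sum_{j:X_j\ge X_i}e^{f_j}-f_i\Big\}\ge0 .
\]
The martingale residuals are $r(f)=-n\nabla\ell(f)$. Writing $Z$ also for the design matrix, the score is $U_n(\beta)=Z^Tr(Z\beta)/n$. We denote by $J_n(\beta)$ the Hessian of $\beta\mapsto\ell(Z\beta)$.

\begin{assumption}\label{ass}
\begin{description}
\item[$(i)$] $\|Z\|_\infty\le1$.
\item[$(ii)$] The function $\alpha_0$ is fixed, $0<\int_0^\tau\alpha_0<\infty$, and $\liminf_nP(X\ge\tau)>0$.
\item[$(iii)$] $\beta_0=(b_0,0)$, where $b_0\in\mathbb R^S$ is fixed, $S\ge1$, and no component of $b_0$ is zero.
\item[$(iv)$] For some $\xi>1$ and $\zeta<1$, $n^\xi\le p\le\exp(n^\zeta)$ for large $n$.
\end{description}
\end{assumption}

Fujimori and Nishiyama (2016) also require bounds uniform over all $\beta\in\mathbb R^p$, which fail unless the covariates vanish, and an information matrix of rank $S$. Their proofs use the bounds only at $\beta_0$ and do not use the rank, so we omit both requirements.

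We put
\[
L=\log(p/n),\qquad\lambda=\sqrt{2L/n},\qquad\sigma^2=P(D=1).
\]
By $(iv)$, $L\asymp\log p$ and $\lambda\log n\to0$.

\subsection{Estimation procedure}
For $\gamma>0$, call $\beta$ \emph{feasible} if $\|U_n(\beta)\|_\infty\le\gamma$. A DS is a feasible point $\hat\beta=(\hat b,\hat\theta)\in\mathbb R^S\times\mathbb R^{p-S}$ of least $l_1$-norm. A LASSO is a minimizer of $\ell(Z\beta)+\gamma\|\beta\|_1$. A LASSO is feasible, so a DS exists. Since feasibility depends only on $Z\beta$, linear programming shows that some DS has at most $n$ non-zero components. Unless we say otherwise, our statements hold for all minimizers.

\section{Matrix conditions}
The deterministic counterpart of $J_n(\beta_0)$ is
\[
I_n=E[D\,\mathrm{Cov}(Z\mid X,D)].
\]
With $T_0=\{1,\dots,S\}$, its compatibility factor is
\[
\kappa_n=\inf\Big\{\frac{(S\,h^TI_nh)^{1/2}}{\|h_{T_0}\|_1}:\ h\ne0,\ \|h_{T_0^c}\|_1\le\|h_{T_0}\|_1\Big\}.
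\]
As $S$ is fixed, the condition $\liminf\kappa_n>0$ is equivalent to the restricted eigenvalue condition. We use two designs, both with $C=\tau$.

\begin{description}
\item[$(A)$ Independent noise.] Let $Z=(W,G)$. The vector $W\in[-1,1]^S$ has a fixed law with mean zero and a non-singular covariance $\Sigma$. The components of $G$ are independent symmetric signs, independent of $(W,T)$.
\item[$(B)$ Five groups.] Let $S=3$, $b_0=(1,1,1)$ and $p=n^3$. An individual belongs to one of five equally likely groups $A_1,\dots,A_5$. A member of $A_5$ also receives a uniform random label in $\{4,\dots,p\}$. Put $Z^j=1_{A_j}$ for $j\le3$, and $Z^j=1_{A_4}+1_{\{\text{label}=j\}}$ for $j\ge4$.
\end{description}

In $(A)$, $I_n=\mathrm{diag}(\mathcal I,\sigma^2\mathrm{Id})$ for a fixed positive definite $S\times S$ matrix $\mathcal I$. Hence all its eigenvalues are of order one. For $(B)$, let $\tilde I$ be the fixed positive definite information matrix of $(1_{A_1},\dots,1_{A_4})$, and put $\tilde h=(h_1,h_2,h_3,\sum_{j\ge4}h_j)^T$.

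\begin{lem}\label{groups}
In design $(B)$, $(I_n)_{jk}=\tilde I_{j\wedge4,k\wedge4}+o(1)$ uniformly in $j,k$, and $\liminf\kappa_n>0$. Both vectors $\tilde I^{-1}(1,1,1,\pm1)^T$ have positive components.
\end{lem}
\begin{proof}
The first claim follows from $E(Z^j-1_{A_4})^2\le1/(p-3)$ for $j\ge4$. It gives $h^TI_nh\ge\tilde h^T\tilde I\tilde h-o(1)\|h\|_1^2$, and hence the second claim.

Let $\pi_j(t)$ be the probability of $A_j$ given an event at time $t$. Then $\pi_1=\pi_2=\pi_3$ and $\pi_4=\pi_5$. Put $x=E[D\pi_1(X)\pi_4(X)]$ and $y=E[D\pi_4(X)^2]$. The equation $\tilde I(\mu,\mu,\mu,\nu)^T=(1,1,1,\pm1)^T$ reads
\[
x(2\mu-\nu)=1,\qquad3x(\nu-\mu)+y\nu=\pm1 .
\]
Its solution is $\nu=(3\pm2)/(3x+2y)>0$ and $\mu=(\nu+1/x)/2>0$.
\end{proof}

The next lemma restates the $l_1$ bound of Fujimori and Nishiyama (2016) in the form that we need.

\begin{lem}\label{known}
Suppose that Assumption \ref{ass} holds, $\liminf\kappa_n>0$, $\gamma\to0$ and $\gamma/\lambda\to\infty$. Then $\|\hat\beta-\beta_0\|_1\le K\gamma$ w.h.p. Moreover, $\|U_n(\beta_0+h)+I_nh\|_\infty=o_p(\gamma)$ uniformly over $\|h\|_1=O(\gamma)$.
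\end{lem}
\begin{proof}
Lemmas 3.2 and 3.3 of Huang {\it et al}.\ (2013) give
\[
h^TJ_n(\beta_0)h\le e^{2\|h\|_1}h^T\{U_n(\beta_0)-U_n(\beta_0+h)\}
\]
and $P(\|U_n(\beta_0)\|_\infty>2x)\le2pe^{-nx^2/2}$. Since $\log p=o(n)$, Hoeffding's inequality and bracketing in $t$ give uniform convergence of the risk set averages at $\beta_0$. Hence $\|J_n(\beta_0)-I_n\|_\infty=o_p(1)$, as in Lemma 4.2 of Fujimori and Nishiyama (2016).

W.h.p.\ $\beta_0$ is feasible. Then $h=\hat\beta-\beta_0$ lies in the cone defining $\kappa_n$, and $\|h\|_1\le2\|b_0\|_1$. Thus $\{\kappa_n^2/(4S)-o_p(1)\}\|h\|_1^2\le K\gamma\|h\|_1$. The expansion follows because the second partial derivatives of $U_n$ are bounded.
\end{proof}

\section{Main result}
We first prepare four lemmas. When $C=\tau$, we number the $d$ individuals with an event as $1,\dots,d$ in the order of time, and call the others \emph{survivors}. We work on the event $an\le d\le(1-a)n$, which holds w.h.p. Put
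\[
R_k=\sum_{i\ge k}e^{f_i},\qquad\Lambda_i=\sum_{k\le i\wedge d}\frac1{R_k},\qquad P_k(i)=\frac{e^{f_i}}{R_k}1_{\{i\ge k\}},
\]
and write $P_kv=\sum_iP_k(i)v_i$. Then $r_i(f)=D_i-e^{f_i}\Lambda_i$.

For any $r\in\mathbb R^n$, put $w=D-r$ and $g_k=r_1+\dots+r_k$. Define the convex set
\[
\mathcal R=\{r:\ w_i>0\text{ for all }i,\ g_k>0\text{ for }1\le k<n,\ g_n=0\}.
\]
For $r\in\mathcal R$, put $\delta_k=\log(1+1/g_k)$, and let $\phi(r)$ be the vector $(\sum_{i\le k<d}\delta_k)_{i\le n}$ minus its mean. It is non-increasing, and
\begin{equation}\label{abel}
\ip v{\phi(r)}=\frac1n\sum_{k<d}\delta_k(v_1+\dots+v_k)\quad\text{whenever }\textstyle\sum_iv_i=0 .
\end{equation}
A mark on $r$, such as a hat or a prime, is inherited by $w$, $g$ and $\delta$.

Lemma \ref{inv} inverts the map $f\mapsto r(f)$. It amounts to differentiating the convex conjugate of $\ell$, which was studied by Wilson {\it et al}.\ (2020).

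\begin{lem}\label{inv}
The range of $f\mapsto r(f)$ is $\mathcal R$. For $r\in\mathcal R$, we have $r(f)=r$ if and only if $f-\log w-\phi(r)$ is a constant vector. In this case, with $g_0=0$,
\begin{equation}\label{ident}
\ip rf=\ip r{\log w}+\frac1n\sum_{k<d}g_k\delta_k\le1,\qquad
\ell(f)=\frac1n\sum_{k\le d}\log\frac{1+g_{k-1}}{w_k}.
\end{equation}
\end{lem}
\begin{proof}
With $\Lambda_0=R_{n+1}=0$, we have $R_{k+1}\Lambda_k-R_k\Lambda_{k-1}=r_k(f)$. Hence $g_k=R_{k+1}\Lambda_k$, so that $r(f)\in\mathcal R$ and
\[
\Lambda_{k+1}=\Lambda_k(1+D_{k+1}/g_k).
\]
Since $f_i=\log w_i-\log\Lambda_i$, the formula for $f$ follows.

Conversely, given $r\in\mathcal R$, define $\Lambda$ by this recursion with $\Lambda_1=1$, and put $e^{f_i}=w_i/\Lambda_i$. Then $e^{f_{k+1}}=g_k/\Lambda_k-g_{k+1}/\Lambda_{k+1}$. Thus $R_{k+1}=g_k/\Lambda_k$ and $R_1=1$, which gives $\Lambda_k-\Lambda_{k-1}=D_k/R_k$ and $r(f)=r$. Adding a constant to $f$ does not change $r(f)$.

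The identities in (\ref{ident}) follow from (\ref{abel}) and from $R_k\Lambda_k=1+g_{k-1}$ for $k\le d$. The inequality follows from $g_k\delta_k\le1$, $(1-w)\log w\le0$ and $-w\log w\le1$.
\end{proof}

Until the end of the proof of Theorem \ref{edge}, we work in design $(A)$. The matrix $G$ is independent of the $\sigma$-field $\mathcal W$ generated by $(W_i,X_i,D_i)_{i\le n}$.

We use the following consequence of symmetrization, contraction (Ledoux and Talagrand (1991), Theorem 4.12) and the bounded differences inequality. Let $x_i\in[-2,2]^p$ be at most $n$ independent vectors, and let $F_i$ be $1$-Lipschitz with $F_i(0)=0$. For any deterministic $R=R(n)$, w.h.p.
\begin{equation}\label{contr}
\sup_{\|\beta\|_1\le R}\frac1n\Big|\sum_i\{F_i(x_i^T\beta)-EF_i(x_i^T\beta)\}\Big|\le K\lambda R .
\end{equation}

The next lemma measures the cost of fitting a vector by noise covariates. We need its leading constants to be exact. Up to constants, $(i)$ is due to Litvak {\it et al}.\ (2005). Our proof combines tilting, as in Dyer {\it et al}.\ (1992), with the $\e$-net argument of Nasz\'odi (2019). Bounds like $(ii)$ appear in Sun and Zhang (2013).

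\begin{lem}\label{signs}
Fix $0<\e<1/2$ and a $\mathcal W$-measurable subspace $V\subset\mathbb R^n$ of bounded dimension. The following hold w.h.p.
\begin{description}
\item[$(i)$] Every $u\in\mathbb R^n$ equals $G\theta$ for some $\theta$ with
\[\lambda\|\theta\|_1\le|u|_2/(1-\e)+\lambda\|u\|_\infty/\e.\]
\item[$(ii)$] $\ip\psi{G\theta}\le|\psi|_2\{(1+\e)\lambda\|\theta\|_1+\e\|\theta\|_2\}$ for all $\psi\in V$ and all $\theta$.
\item[$(iii)$] $\Delta(Z\beta)\ge a\|\beta\|_2-K\lambda\|\beta\|_1$ for all $\beta$, where
\[\Delta(u)=n^{-1}\textstyle\sum_{d/2<i<d}|u_{i+1}-u_i|.\]
\end{description}
\end{lem}
\begin{proof}
$(i)$ It suffices to show that the convex hull of the columns of $G$ contains every $x$ with $|x|_2\le(1-\e)\lambda$ and $\|x\|_\infty\le\e$. For such an $x$, let $Q_x$ be the law of independent signs $z_i$ with means $x_i$.

For $v\ne0$, the centered variable $Y=v^T(z-x)$ satisfies $EY^4\le3(EY^2)^2$ under $Q_x$. H\"older's inequality gives $(E|Y|)^2\ge EY^2/3$, and so $Q_x(Y\ge0)\ge(EY_+)^2/EY^2\ge1/12$. By Chebyshev's inequality, $x^Tz\le\|x\|_2^2+5\|x\|_2$ outside a set of $Q_x$-probability $1/25$. When this bound holds, the log density of $Q_x$ with respect to $Q_0$ satisfies
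\[
\sum_i\log(1+x_iz_i)\le x^Tz-\frac{1-\e}2\|x\|_2^2\le(1-\e)L+5\sqrt{2L}.
\]
Hence, for large $n$, every closed half-space containing $x$ has $Q_0$-probability at least $\pi=(n/p)e^{\e L/2}$.

By the $\e$-net theorem (Haussler and Welzl (1987)), the probability that the $N=p-S$ columns miss some half-space of measure at least $\pi$ is at most $2(2N)^{n+1}2^{-\pi N/2}\to0$. The separation theorem completes the proof.

$(ii)$ Take a $\mathcal W$-measurable $\psi$ with $|\psi|_2=1$, and put $y_j=(|\ip\psi{G^j}|-\lambda)_+$. Then $\ip\psi{G\theta}\le\lambda\|\theta\|_1+\|y\|_2\|\theta\|_2$. By Hoeffding's inequality,
\[
E\|y\|_2^2\le p\int_0^\infty4s\,e^{-L-n\lambda s}ds=2/L\to0 .
\]
Apply this to a bounded number of unit vectors of $V$ whose convex hull contains the ball of radius $1/(1+\e)$ in $V$.

$(iii)$ Condition on all $(X_i,D_i)$. The rows $Z_i$ remain independent, and the law of each $W_i$ has a density at least $a$ with respect to the law of $W$. For $\beta=(b,\theta)$, we therefore have $E|b^T(W_{i+1}-W_i)|\ge a\|b\|_2$. Khintchine's inequality gives $E|\theta^T(G_{i+1}-G_i)|\ge a\|\theta\|_2$. The second variable is symmetric and independent of the first, so $E|\beta^T(Z_{i+1}-Z_i)|\ge a\|\beta\|_2$. Now apply (\ref{contr}) with $R=1$ to at least $an$ disjoint pairs, and use homogeneity.
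\end{proof}

Next we bound the curvature of $\ell$, and show that a fit with small residuals can be made feasible at a negligible cost.

\begin{lem}\label{curv}
Fix $K_0>0$, and put $B_f(h)=\ip{r(f)-r(f+Zh)}{Zh}$.
\begin{description}
\item[$(i)$] W.h.p., for all $h$ and all $f$ with $\|f\|_\infty\le K_0$,
\[B_f(h)\ge a\min\{1,(\|h\|_2-K\lambda\|h\|_1)_+^2\}.\]
\item[$(ii)$] Let $s<s'$ be constants. Let $f$ be $\mathcal W$-measurable, with $\|f\|_\infty\le K_0$, $W^Tr(f)=0$ and $|r(f)|_2\le s$ w.h.p. Then there is an $h$ such that $\lambda\|h\|_1=o_p(1)$ and $\|Z^Tr(f+Zh)\|_\infty\le ns'\lambda$.
\end{description}
\end{lem}
\begin{proof}
$(i)$ Put $u=Zh$ and $\chi_k(t)=\log P_ke^{t(u-P_ku)}$. Then $nB_f(h)=\sum_{k\le d}\chi_k'(1)$, and $\chi_k'(1)\ge\chi_k(1)$ by convexity. The function $F(y)=e^y-1-y$ is convex, and $F(y)\ge F(-|y|)$. With $x_k=P_k|u-P_ku|$, Jensen's inequality gives
\[
\chi_k(1)\ge\log\{1+F(-x_k)\}\ge a\min(1,x_k^2).
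\]
For $k\le d/2$ we have $x_k\ge e^{-2K_0}\Delta(u)/2$, so Lemma \ref{signs}$(iii)$ applies.

$(ii)$ Let $h$ minimize $\ell(f+Zh)+s'\lambda\|h\|_1$. The optimality conditions give the bound on the score, and also $\ip{r(f+Zh)}{Zh}=s'\lambda\|h\|_1$. Put $h'=h/\max(1,\|h\|_2)$. By convexity of $\ell$, $\ip{r(f+Zh')}{Zh'}\ge s'\lambda\|h'\|_1$. Lemma \ref{signs}$(ii)$, with an arbitrarily small $\e$, yields
\[
B_f(h')+s'\lambda\|h'\|_1\le\ip{r(f)}{Zh'}\le(s+o_p(1))\lambda\|h'\|_1+o_p(1).
\]
Thus $B_f(h')$ and $\lambda\|h'\|_1$ are $o_p(1)$. By $(i)$, $\|h'\|_2=o_p(1)$, and so $h'=h$ w.h.p.
\end{proof}

Let $\tilde b$ be the maximum partial likelihood estimator based on $W$ alone. Put $f^\circ=W\tilde b$ and $r^\circ=r(f^\circ)$. By Andersen and Gill (1982), $\tilde b$ is consistent and the associated Breslow estimator is uniformly consistent. Hence $|r^\circ|_2\to^p\sigma$. Using Hoeffding's inequality and $g_k=R_{k+1}\Lambda_k$, we also have, w.h.p.,
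\begin{equation}\label{oracle}
\begin{gathered}
W^Tr^\circ=0,\qquad\|r^\circ\|_\infty\le K,\qquad\|Z^Tr^\circ\|_\infty\le K_1n\lambda,\\
ak\le g_k^\circ\le k\quad(k\le d),\qquad w_i^\circ\ge a\quad(i>d),
\end{gathered}
\end{equation}
for a constant $K_1\ge1$.

Let $H=-\partial r/\partial f$ at $f^\circ$, that is,
\[
(Hv)_i=\sum_{k\le d}P_k(i)(v_i-P_kv).
\]
This matrix is symmetric, $H\one=0$ and $W^THW/n\to^p\mathcal I$. W.h.p., $\|Hv\|_\infty\le K\|v\|_\infty$ for all $v$. The last lemma provides the two directions which determine the bias at the critical level.

\begin{lem}\label{nondeg}
Fix $\alpha_0$, $\tau$ and the law of $W$. For Lebesgue almost every $b_0$, there are $\mathcal W$-measurable $x,x'\in\mathbb R^S$, bounded w.h.p., such that $\psi=H(r^\circ-Wx)$ and $\psi'=H(r^\circ-Wx')$ satisfy, w.h.p.,
\[
W^T\psi=0,\qquad|\psi|_2\ge a,\qquad|\psi'|_2\le(1-a)|\psi|_2 .
\]
\end{lem}
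\begin{proof}
Take $x=(W^THW)^{-1}W^THr^\circ$. It suffices to show that $(HW)^T\psi/n$ tends in probability to a vector $z\ne0$. Indeed, $x'=x+tz$ with a small fixed $t>0$ then gives $|\psi'|_2^2\le|\psi|_2^2-a$, and $|\psi|_2$ is bounded.

By a change of time, assume that $\alpha_0=1$. Put $\mu=\exp(W^Tb_0)$ and $\varrho=D-\mu X$. For a bounded function $v$ of $(W,X,D)$, define
\[
\mathcal Hv=\mu\int_0^X\{v-\bar v(t)\}dt,\qquad\bar v(t)=\frac{E[\mu v1_{\{X\ge t\}}]}{E[\mu1_{\{X\ge t\}}]} .
\]
By the uniform law of large numbers, the limit exists and equals
\[
z=E[\mathcal HW\,\mathcal H\varrho]-E[(\mathcal HW)^{\otimes2}]\,\mathcal I^{-1}E[W\mathcal H\varrho].
\]
This is a real analytic function of $b_0\in\mathbb R^S$. We need only show that it is not identically zero.

Let $b_0\to0$, and omit terms of order $\|b_0\|_2^2$. Then $\bar W(t)=(1-t)\Sigma b_0$. Since $E[\varrho\mid W,X\ge t]=-\mu t$, we also have $\bar\varrho(t)=-t$. Hence
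\[
\mathcal HW=\mu X\{W-(1-X/2)\Sigma b_0\},\qquad\mathcal H\varrho=\mu X(D-\mu X+X/2).
\]
The moments $m_k(\mu)=E[X^k\mid\mu]=\int_0^\tau kt^{k-1}e^{-\mu t}dt$ satisfy $E[DX^{k-1}\mid\mu]=\mu m_k(\mu)/k$ and $m_k'(\mu)=-km_{k+1}(\mu)/(k+1)$. Writing $m_k=m_k(1)$, we obtain
\begin{align*}
E[W\mathcal H\varrho]&=\tfrac12E[W\mu(1-\mu)m_2(\mu)]=-\tfrac12m_2\Sigma b_0,\\
E[\mathcal HW\,\mathcal H\varrho]&=E[W\mu^2m_3(\mu)(\tfrac12-\tfrac23\mu)]-(\tfrac18m_4-\tfrac16m_3)\Sigma b_0=-\tfrac56m_3\Sigma b_0 .
\end{align*}
At $b_0=0$ we have $\mathcal I=m_1\Sigma$ and $E[(\mathcal HW)^{\otimes2}]=m_2\Sigma$. Therefore
\[
z=\Big(\frac{m_2^2}{2m_1}-\frac{5m_3}6\Big)\Sigma b_0+O(\|b_0\|_2^2).
\]
The coefficient is negative, because $m_2^2\le m_1m_3$.
\end{proof}

We can now prove the main results. The first gives the exact order of the error when $\gamma$ is small.

\begin{thm}\label{blow}
Under Assumption \ref{ass} and design $(A)$, there are constants $a,K,c_0>0$ such that w.h.p., simultaneously for all $0<\gamma\le c_0\lambda$, every DS satisfies
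\[
aM\le\|\hat b-b_0\|_\infty\le\|\hat\beta-\beta_0\|_2\le KM,\qquad M=n\log\Big(1+\frac\lambda{n\gamma}\Big).
\]
The same holds for every LASSO with $\lambda/n\le\gamma\le c_0\lambda$.
\end{thm}
\begin{proof}
The idea is that small residuals force a steep monotone trend into the fitted predictor. Part of this trend is correlated with $W$, and it is cheaper to fit that part by $W$ than by $G$.

Put $c=\gamma/\lambda$, so that $cM\le1$. For fixed $\e$, we write $o(M)$ for a term whose ratio to $M$ tends to zero as $(c,1/n)\to0$. Since $M\ge m\log(1+1/(mc))$ for every $m\le n$, both $K_\e$ and $\log(1/c)$ are $o(M)$. We will often use $\log(1+tx)\le t\log(1+x)$ for $t\ge1$ and $x\ge0$. None of the events used below depends on $\gamma$. Write $\hat f=Z\hat\beta$ and $\hat r=r(\hat f)$.

\emph{Step 1: feasible residuals.} Call $r\in\mathcal R$ feasible if $\|Z^Tr\|_\infty\le n\gamma$. Lemma \ref{signs}$(i)$ with $u=\mathrm{sign}(r)$ gives $|r|_1\le2c$. As $r$ has sum zero, $g_k\le nc$. Hence
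\begin{equation}\label{steep}
\delta_k\ge M/n\quad(k<d)\qquad\text{for every feasible }r .
\end{equation}
By (\ref{oracle}), $r^*=cr^\circ/K_1$ is feasible, $ac\le w_i^*\le K$, and
\[
\delta_k^*\le\log(1+K/(ck))\le KM/k .
\]
The $i$-th component of $\log w^*+\phi(r^*)$ is therefore at most $KM\log(en/i)$ in absolute value. Represent this vector as $G\theta$ by Lemma \ref{signs}$(i)$. Then $(0,\theta)$ is feasible by Lemma \ref{inv}, and so
\begin{equation}\label{l1}
\lambda\|\hat\beta\|_1\le KM .
\end{equation}

\emph{Step 2: the upper bound.} We have $\ip{\hat r}{\hat f}\ge-\gamma\|\hat\beta\|_1\ge-KcM\ge-K$. By (\ref{ident}), $\sum_{i\le d}(\hat w_i-1)\log\hat w_i\le Kn$. Since $|\log w|\le1+2(w-1)\log w$, it follows that
\begin{equation}\label{logw}
\sum_{i\le d}|\log\hat w_i|\le Kn .
\end{equation}
The vector $\hat f-\log\hat w$ is monotone, so its total variation on $\{1,\dots,d\}$ is at most $2\|\hat\beta\|_1+Kn$. Thus $\Delta(\hat f)\le K+2\|\hat\beta\|_1/n$. Lemma \ref{signs}$(iii)$ and (\ref{l1}) give $\|\hat\beta\|_2\le KM$, which proves the upper bound.

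We record one more inequality. Suppose that $\psi$ has sum zero and is non-positive on the survivors. Using (\ref{logw}) for $i\le d$, and $\log\hat w_i\le\hat w_i$ and $\sum_i\hat w_i=d$ for $i>d$, we obtain
\begin{equation}\label{test}
\ip\psi{\hat f}\ge\ip\psi{\phi(\hat r)}-K\|\psi\|_\infty .
\end{equation}

\emph{Step 3: a competitor.} Fix a small $\e>0$. The vector $r'=(1-\e)\hat r+\e r^*$ is feasible by convexity. By (\ref{steep}) and $g'=(1-\e)\hat g+\e g^*$,
\begin{equation}\label{incr}
M/n\le\delta_k'\le\min\{\hat\delta_k/(1-\e),\ K_\e M/k\}.
\end{equation}
Put $\phi=\phi(r')$. Then $|\phi_i|\le K_\e M\log(en/i)$. From $w_i'\ge a\e c$ and $\sum_iw_i'=d$, we get $|\log w'|_2+\lambda\|\log w'\|_\infty=o(M)$.

Let $\eta$ be the vector $Wb_0$ minus its mean. Uniformly in $k\le d$, the sum $n^{-1}\sum_{i\le k}\eta_i$ is within $o_p(1)$ of the value at $t=X_k$ of
\[
\mathrm{Cov}\Big(W^Tb_0,\ 1-\exp\Big\{-e^{W^Tb_0}\int_0^t\alpha_0\Big\}\Big).
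\]
This covariance is positive whenever $\int_0^t\alpha_0>0$. Hence $\sum_{i\le k}\eta_i$ is at least $an$ for $d/2\le k\le d$, and at least $-\min\{Kk,o_p(n)\}$ for all $k\le d$. By (\ref{abel}) and (\ref{incr}), $\ip\eta\phi\ge aM-o(M)$.

We have $a\le|\eta|_2\le K$. With $s=\ip\eta\phi/|\eta|_2^2\le K_\e M$, it follows that $|\phi-s\eta|_2^2\le|\phi|_2^2-aM^2$. Represent $\phi-s\eta+\log w'$ as $G\theta'$ by Lemma \ref{signs}$(i)$. The point $\beta'=(sb_0,\theta')$ has residual $r'$, so it is feasible. Therefore
\begin{equation}\label{comp}
(1-\e)\lambda\|\hat\beta\|_1\le(|\phi|_2^2-aM^2)^{1/2}+K\e M .
\end{equation}

\emph{Step 4: the lower bound.} Divide $\{1,\dots,d\}$ into $m$ consecutive blocks of nearly equal size, and let the survivors form one more block. Let $V$ be the space of vectors which are constant on each block, and let $\psi$ be the orthogonal projection of $\phi$ onto $V$.

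By (\ref{incr}), the variance of $\phi$ within the $l$-th block is at most $K_\e M^2/l^2$ for $l\le m$, and $\phi$ is constant on the survivors. So we may fix $m=m(\e)$ such that $|\phi-\psi|_2\le\e M$. Moreover, $\|\psi\|_\infty\le K_\e|\psi|_2$.

The vector $\psi$ is non-increasing and has sum zero. Hence its partial sums are non-negative, and it is non-positive on the survivors. By (\ref{abel}) and (\ref{incr}),
\[
\ip\psi{\phi(\hat r)}\ge(1-\e)\ip\psi\phi=(1-\e)|\psi|_2^2 .
\]
Combining this with (\ref{test}) and Lemma \ref{signs}$(ii)$, we obtain
\[
(1-\e)|\psi|_2\le\|\hat b\|_1+(1+\e)\lambda\|\hat\beta\|_1+\e\|\hat\beta\|_2+K_\e .
\]
Suppose that $\|\hat b\|_1\le\e M$. Then Steps 1 and 2 give
\[
|\phi|_2\le\lambda\|\hat\beta\|_1+K\e M\le KM .
\]
Since $|\phi|_2\le KM$, (\ref{comp}) gives $\lambda\|\hat\beta\|_1\le|\phi|_2-aM+K\e M$. These inequalities contradict each other for small $\e$. Fix such an $\e$, and then take $c_0$ small. We conclude that $\|\hat b\|_1>\e M\ge2\|b_0\|_1$, which proves the lower bound.

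\emph{Step 5: the LASSO.} Now let $\hat\beta$ be a LASSO and $c\ge1/n$, so that $M\ge(\log2)/c$. A LASSO is feasible, and minimality of the norm was used only for (\ref{l1}) and (\ref{comp}).

The optimality conditions and (\ref{ident}) give $\gamma\|\hat\beta\|_1=\ip{\hat r}{\hat f}\le1$. This implies (\ref{l1}), and hence Step 2. Applying (\ref{test}) and Lemma \ref{signs}$(ii)$ to $D-(d/n)\one$, we get $n^{-1}\sum_{k<d}k\hat\delta_k\le KM$. By (\ref{ident}), $g_k^*\le ck$ and $1/(1+\hat g_k)\le\hat\delta_k$,
\[
\ell(Z\beta')-\ell(\hat f)\le-\log(1-\e)+\frac\e n\sum_{k<d}g_k^*\hat\delta_k\le K\e .
\]
Thus $\lambda\|\hat\beta\|_1\le\lambda\|\beta'\|_1+K\e/c$, which gives (\ref{comp}).
\end{proof}

The second theorem locates the level at which $l_q$ consistency for $q\ge2$ is first lost as $\gamma$ decreases.

\begin{thm}\label{edge}
Under Assumption \ref{ass} and design $(A)$, the following hold.
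\begin{description}
\item[$(i)$] If $\gamma\to0$ and $\liminf\gamma/(\sigma\lambda)>1$, then $\|\hat\beta-\beta_0\|_2\to^p0$.
\item[$(ii)$] For Lebesgue almost every $b_0$, there are $a,\e_0>0$ with the following property. If $\e\in(0,\e_0)$ is fixed and $\gamma=(1-\e)\sigma\lambda$, then $\|\hat b-b_0\|_\infty\ge a\e$ w.h.p.
\end{description}
\end{thm}
\begin{proof}
Put $\hat h=\hat\beta-(\tilde b,0)$. When $\gamma\le K\lambda$, feasibility and (\ref{oracle}) give
\begin{equation}\label{breg}
B_{f^\circ}(\hat h)\le K\lambda\|\hat h\|_1 .
\end{equation}

$(i)$ By Lemma \ref{known} and a passage to subsequences, we may assume that $\gamma\le K\lambda$. Lemma \ref{curv}$(ii)$ with $f=f^\circ$ provides a feasible point whose norm is $o_p(1/\lambda)$. Hence $\lambda\|\hat h\|_1=o_p(1)$. Now (\ref{breg}) and Lemma \ref{curv}$(i)$ give $\|\hat h\|_2=o_p(1)$.

$(ii)$ Take $x,x',\psi,\psi'$ from Lemma \ref{nondeg}, and let $\e$ be small. Terms which are $o_p(1)$ are absorbed into powers of $\e$. Put $\nu=\|\hat b-\tilde b\|_1$, $u=G\hat\theta$ and $\hat r=r(Z\hat\beta)$.

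\emph{Step 1: a competitor.} Put $t=(\e\sigma^2+\e^{3/2})/|\psi|_2^2$. The function $y\mapsto\ell(f^\circ+t\psi+Wy)$ is uniformly strongly convex on the unit ball, and its gradient at zero is $O(t)$. So it has a minimizer $y=O(t)$. The corresponding residual $r^1$ satisfies $W^Tr^1=0$, and
\[
r^1-r^\circ=-H(t\psi+Wy)+O(t^2)
\]
uniformly in the components. As $W^T\psi=0$,
\[
\ip{r^\circ}{r^1-r^\circ}=\ip{r^\circ-Wx}{r^1-r^\circ}=-t|\psi|_2^2+O(t^2).
\]
Hence $|r^1|_2^2\le(1-2\e)\sigma^2<(1-\e)^2\sigma^2$. We represent $t\psi$ by Lemma \ref{signs}$(i)$ and correct the resulting point by Lemma \ref{curv}$(ii)$. This gives a feasible point, and so
\begin{equation}\label{cost}
\lambda\|\hat\beta\|_1\le\e\sigma^2/|\psi|_2+K\e^{3/2}.
\end{equation}

\emph{Step 2: the size of $u$.} By (\ref{breg}), (\ref{cost}) and Lemma \ref{curv}$(i)$, $\|\hat h\|_2^2\le K\e$. Thus $\nu\le1$, and $\hat\theta$ lies in
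\[
\Theta=\{\theta:\ \lambda\|\theta\|_1\le K\e,\ \|\theta\|_2^2\le K\e\}.
\]
Chevet's inequality (Vershynin (2018), Theorem 8.7.1) bounds $E\sup v^TG\theta$ over a product of two sets. The bound is a constant times the sum of the Gaussian width of each set multiplied by the radius of the other. We apply it to $\Theta$ and the vectors with $|v|_2\le1$ and at most $\pi n$ non-zero components. For fixed $\pi\in(0,1]$, this yields, w.h.p.,
\[
\sup_{\theta\in\Theta}\ \max_{\#N\le\pi n}|1_NG\theta|_2\le K\{\e+\sqrt{\e\pi\log(e/\pi)}\}.
\]
Here we used that the left side is a convex $O(n^{-1/2})$-Lipschitz function of $G$, so that it is within $o_p(1)$ of its mean.

Taking $\pi=1$ gives $|u|_2^2\le K\e$. Taking $\pi=\e^{5/4}$ gives $|1_Nu|_2\le K\e$ whenever $\#N\le\e^{5/4}n$. Put $\omega=\e^{1/4}$. At most $\e^{5/4}n$ indices have $|u_i|>\omega$, since otherwise $\e^{7/4}\le K\e^2$. Hence $n^{-1}\sum_{|u_i|>\omega}u_i^2\le K\e^2$. Let $\bar u$ be $u$ clipped to $[-\omega,\omega]$, and put $Q=\{i:u_i>1\}$. We have shown that
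\begin{equation}\label{size}
|u|_2^2\le K\e,\qquad|u-\bar u|_1\le K\e^{7/4},\qquad\#Q\le K\e^2n .
\end{equation}

\emph{Step 3: linearization.} Put $f'=f^\circ+\bar u$ and $f''=W\hat b+\min(u,1)$, with residuals $r'$ and $r''$. Outside $Q$ we have $\hat w_i\le w_i''$, and the two vectors have the same sum. Hence
\[
|\hat r-r''|_1\le2\ip{1_Q}{\hat w}.
\]
On the segment from $f'$ to $f''$, the predictor is bounded above and $R_{d+1}\ge an$, so that $w_i\le K$. The $i$-th column of $\partial r/\partial f$ has $l_1$-norm at most $2w_i$. Hence
\[
|r''-r'|_1\le K(\nu+\e^{7/4}).
\]

Put $v=e^{\bar u}-1$, and evaluate $P_k$ at $f^\circ$. By Hoeffding's inequality, $\max_{j,\,k\le d}|P_kG^j|\le K\lambda$ w.h.p. Thus $|P_ku|\le K\e$, and (\ref{size}) gives $|P_kv|\le K\e$. The exact identity
\[
r_i^\circ-r_i'=\sum_{k\le d}P_k(i)\frac{v_i-P_kv}{1+P_kv}
\]
now gives $|r^\circ-r'-Hv|_1\le K\e^{3/2}$.

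Each component of $v-\bar u$ is the same $2\omega$-Lipschitz function of $G_i^T\hat\theta$, vanishing at zero. The rows of $G$ are identically distributed, and $\sum_i\psi_i'=0$. So (\ref{contr}), applied conditionally on $\mathcal W$, gives $|\ip{\psi'}{v-\bar u}|\le K\omega\e$. Collecting these bounds and using the symmetry of $H$, we obtain
\begin{equation}\label{lin}
\ip{r^\circ-Wx'}{r^\circ-\hat r}\le\ip{\psi'}u+K(\nu+\e^{5/4})+K_3\ip{1_Q}{\hat w}
\end{equation}
for a constant $K_3$ not depending on $\e$.

\emph{Step 4: feasibility.} Represent $r^\circ-K_31_Q$ by Lemma \ref{signs}$(i)$. Feasibility of $\hat r$ and (\ref{size}) give
\[
\ip{r^\circ-K_31_Q}{\hat r}\le(1-\e)\sigma|r^\circ-K_31_Q|_2+o_p(1)\le(1-\e)\sigma^2+K\e^2 .
\]
Also $\ip{Wx'}{r^\circ-\hat r}=O(\gamma)$. Since $\hat r=D-\hat w$, the left side of (\ref{lin}) is at least $\e\sigma^2+K_3\ip{1_Q}{\hat w}-K\e^2$. On the other hand, Lemma \ref{signs}$(ii)$, Lemma \ref{nondeg} and (\ref{cost}) give
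\[
\ip{\psi'}u\le(1-a)\e\sigma^2+K\e^{3/2}.
\]
Therefore $a\e\sigma^2\le K(\nu+\e^{5/4})$. As $\tilde b\to^pb_0$, this proves $(ii)$.
\end{proof}

We have not determined what happens between $c_0\lambda$ and $(1-\e_0)\sigma\lambda$, nor whether the exceptional set in $(ii)$ is needed.

We now turn to $q<1$, with $\gamma$ in the usual range.

\begin{thm}\label{dense}
Suppose that Assumption \ref{ass} holds, $\gamma\to0$ and $\gamma/\lambda\to\infty$. Fix $0<q\le1$; the constants may depend on $q$.
\begin{description}
\item[$(i)$] If $\liminf\kappa_n>0$, then w.h.p.\ every DS with at most $n$ non-zero components satisfies $\|\hat\beta-\beta_0\|_q\le Kn^{1/q-1}\gamma$.
\item[$(ii)$] In design $(B)$, w.h.p.\ every DS has at least $an$ components outside $T_0$ with absolute value at least $a\gamma/n$. In particular, $\|\hat\beta-\beta_0\|_q\ge an^{1/q-1}\gamma$.
\end{description}
\end{thm}
\begin{proof}
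Part $(i)$ follows from Lemma \ref{known} and H\"older's inequality.

For $(ii)$, put $z=-\tilde I\tilde h/\gamma$ and $v=\tilde I^{-1}(1,1,1,-1)^T$. By Lemmas \ref{groups} and \ref{known},
\[
U_n^j(\beta_0+h)=\gamma z_{j\wedge4}+o_p(\gamma)
\]
uniformly in $j$ and $\|h\|_1=O(\gamma)$. For such $h$ we have $\|\beta_0+h\|_1\ge3-\gamma v^Tz$. Equality holds if $h$ is supported on $\{1,\dots,4\}$ and $h_4\le0$.

For fixed $t\in(0,1)$, take $h$ supported on $\{1,\dots,4\}$ with $z=t\one$. It gives a feasible point w.h.p., and $h_4<0$ by Lemma \ref{groups}. Hence the DS satisfies $v^Tz\ge v^T\one-o_p(1)$. It also satisfies $\max_jz_j\le1+o_p(1)$. Since $v$ has positive components, $z\to^p\one$. Thus, w.h.p.,
\begin{equation}\label{pos}
0<U_n^j(\hat\beta)\le\gamma\ \text{ for all }j,\qquad\sum_{j\ge4}\hat\beta_j\le-a\gamma .
\end{equation}

W.h.p.\ the observed labels are distinct, and each group has at least $an$ survivors. Let $j$ be the label of a survivor $i$, and let $j'\ge4$ be another index. We claim that neither of the following can occur:
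\begin{enumerate}
\item[(a)] $j'$ is the label of an individual $i'$, and $\hat\beta_{j'}<\hat\beta_j$;
\item[(b)] $j'$ is not an observed label, and $\hat\beta_{j'}<0$.
\end{enumerate}
In either case, decrease $\hat\beta_j$ and increase $\hat\beta_{j'}$ by the same small amount. The $l_1$-norm does not increase. The value $f_i$ decreases. In case (a), $f_{i'}$ increases while $e^{f_i}+e^{f_{i'}}$ decreases. No other component of $f$ changes.

Since $i$ belongs to every risk set, all $R_k$ with $k\le d$ decrease strictly. So every residual other than $r_i$ decreases strictly, and hence so does every score other than $U_n^j$. For an unobserved label $j''$, we also have $U_n^j=U_n^{j''}+r_i/n<U_n^{j''}$. By (\ref{pos}), all scores now lie in $(0,\gamma)$. Shrinking the new point slightly keeps it feasible and contradicts the minimality of $\|\hat\beta\|_1$. This proves the claim.

As (b) is excluded, at most $n$ of the $\hat\beta_j$ with $j\ge4$ are negative. By (\ref{pos}), their minimum is at most $-a\gamma/n$. As (a) is excluded, this minimum is attained at the label of every survivor in $A_5$.
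\end{proof}

\begin{cor}\label{region}
Let $\gamma=K_2\log(1+p)/n^\alpha$ with $K_2,\alpha>0$, and let $0<q\le\infty$. Let $\hat\beta$ be a DS with at most $n$ non-zero components. Consider all models which satisfy Assumption \ref{ass}, $\log p=O(\log n)$ and $\liminf\kappa_n>0$. Then $\|\hat\beta-\beta_0\|_q\to^p0$ in every such model if and only if
\[
\alpha\le\frac12\qquad\text{and}\qquad q>\frac1{1+\alpha}.
\]
\end{cor}
\begin{proof}
If $\alpha>1/2$, then $\gamma/\lambda\to0$. By Theorem \ref{blow}, the $l_\infty$ error diverges in design $(A)$, and hence so does every $l_q$ error.

If $\alpha\le1/2$, then $\gamma\to0$ and $\gamma/\lambda\to\infty$. Lemma \ref{known} covers $q\ge1$. For $q<1$, Theorem \ref{dense} gives the exact worst-case order $n^{1/q-1-\alpha}\log n$, which tends to zero precisely when $q>1/(1+\alpha)$.
\end{proof}

\end{document}
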